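# Polynomial-Time Solution of Quasimonotone Variational Inequalities Without a Minty Solution or Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with a quasimonotone operator on a convex body in $\mathbb R^n$, given by a separation oracle and by inscribed and circumscribed balls. The operator is evaluated exactly. It may be set-valued and discontinuous, and no Minty solution is assumed. An $\varepsilon$-solution, certified by values of the operator within distance $\varepsilon$ of it, is computed in time polynomial in $n$ and $\log(1/\varepsilon)$. A second implementation uses $O(n\log^2(1/\varepsilon))$ evaluations, which for small $\varepsilon$ is optimal up to one logarithm. For Lipschitz operators, a projection and contraction variant attains the optimal order $n\log(1/\varepsilon)$ without a line search or knowledge of the Lipschitz constant. If quasimonotonicity is replaced by the existence of a Minty solution, the cost of discontinuous problems at high accuracy becomes quadratic in $n$, up to logarithms. Bilevel split problems with a quasimonotone upper level are solved in polynomial time under an error bound, provided that the lower-level solutions are Minty solutions. Without this proviso they can require exponentially many evaluations.

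**Key Words and Phrases:** quasimonotone operator, variational inequality problem, Minty solution, cutting plane method, oracle complexity, demimetric mapping.

**2010 Mathematics Subject Classifications:** 47J20, 47J25, 65K15, 68Q25, 90C60

## 1. Introduction

Let $C$ be a nonempty compact convex subset of $\mathbb R^n$ and let $A:C\to\mathbb R^n$. The variational inequality problem (VIP) asks for $z\in C$ with
$$\langle Az,p-z\rangle\ge0\quad\text{for all }p\in C.\tag{1}$$
Its solution set is written $VI(C,A)$. A point $z\in C$ is a *Minty solution* if
$$\langle Ay,y-z\rangle\ge0\quad\text{for all }y\in C.\tag{2}$$
Many methods for (1) descend from the extragradient method of Korpelevich [12],
$$y_k=P_C(x_k-\tau Ax_k),\qquad x_{k+1}=P_C(x_k-\tau Ay_k),$$
whose analysis follows the distance from $x_k$ to a Minty solution. A continuous pseudomonotone problem always has such a solution, but a quasimonotone one need not (see Section 4). Results for quasimonotone operators, such as those of Ye and He [20] and Liu and Yang [13], therefore take its existence as a hypothesis.

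Following Anh et al. [3], Maluleka et al. [15] considered the bilevel split variational inequality problem (BSVIP)
$$\text{find }z\in\Gamma\text{ with }\langle Gz,p-z\rangle\ge0\ \ \forall p\in\Gamma,\qquad \Gamma=\{z\in VI(C,A):Bz\in F(S)\}.\tag{3}$$
There $A$ is quasimonotone, $G$ is strongly monotone, $B$ is linear, and $F(S)$ is the fixed point set of a demimetric mapping. Their aim was a method free of operator norms and line searches. They combined a self-adaptive step $\tau$ with the projection and contraction direction of He [9]:
$$w=P_C(u-\tau Au),\qquad d=u-w-\tau(Au-Aw).\tag{4}$$
Their argument also depends on (2), which is the inequality used in passing from (20) to (21) in [15]. It gives no bound on the work needed to reach a given accuracy.

For general Lipschitz operators this work is exponential [10]. For monotone operators, cutting plane methods are efficient; see Lüthi [14] and Nemirovski et al. [17]. Marcotte and Zhu [16] studied the convergence of a cutting plane method for quasimonotone operators. The closest result to ours is due to Anagnostides et al. [1], who solve Lipschitz problems having a Minty solution in time polynomial in $n$ and $\log(1/\varepsilon)$. Without a Minty solution, their method may stop with only a certificate that none exists. For results that exploit the geometry of $C$, see [2].

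**Question:** Does quasimonotonicity alone make (1) about as cheap to solve as a convex minimization problem?

We show that it does. Since continuity is not assumed, we allow set-valued operators and use a notion of accuracy modelled on that of Goldstein [6].

**Definition 1.** A point $z\in C$ is an *$\varepsilon$-solution* if there are finitely many $y_i\in C$ with $\|y_i-z\|\le\varepsilon$, and $a_i\in Ay_i$, such that
$$\text{for every }p\in C\text{ there is }i\text{ with }\ \langle a_i,p-y_i\rangle\ge-\varepsilon\|a_i\|.\tag{5}$$

For a uniformly continuous operator this gives the usual approximate form of (1), by Lemma 1. The table shows our bounds on the number of evaluations when $C$ is the unit ball, $n$ is large, $\varepsilon\le(16n)^{-8}$ and $\Lambda=\log(1/\varepsilon)$. In the first row, accuracy is measured by the residual of Theorem 2.

| Hypothesis on $A$ | Sufficient | Necessary |
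|---|---|---|
| quasimonotone and $1$-Lipschitz | $O(n\Lambda)$ | $\Omega(n\Lambda)$ |
| quasimonotone only | $O(n\Lambda^2)$ | $\Omega(n\Lambda)$ |
| a Minty solution only | $O(n^2\Lambda^2)$ | $\Omega(n^2\Lambda^2/\log(n\Lambda))$ |

The upper bounds are deterministic, and the lower bounds hold for randomized methods. Thus the Minty hypothesis can be dropped, and for discontinuous operators it is a more expensive hypothesis to work with than quasimonotonicity.

The counts in the table use centers of gravity. With the ellipsoid method in their place, the main algorithm runs in polynomial time and makes more evaluations. We then apply it to (3).

A cutting plane method easily produces points satisfying (5), but they are scattered over $C$. For monotone operators one averages them [17], which is not justified here. Instead, we use the norm as an upper-level objective to locate one point very precisely, and then use quasimonotonicity to rebuild the certificate near that point. If the cuts become inconsistent, we extract a solution from the inconsistency. This last step is a polynomial-time form of an existence argument of Aussel and Hadjisavvas [4].

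## 2. Preliminaries

We write $\mathbb B(c,r)$ for a closed ball, $\mathbb B_r=\mathbb B(0,r)$, and $N_C$ for the normal cone of $C$. A set-valued operator $A$ is *quasimonotone* if
$$\langle a,y-x\rangle>0\ \Longrightarrow\ \langle b,y-x\rangle\ge0\qquad(a\in Ax,\ b\in Ay).$$
For set-valued operators, (2) is required for every element of $Ay$.

A mapping $S$ with $F(S)\ne\emptyset$ is *$\nu$-demimetric*, where $\nu<1$, if
$$\langle x-p,x-Sx\rangle\ge\tfrac{1-\nu}2\|x-Sx\|^2\qquad\text{for all }x\text{ and all }p\in F(S).\tag{6}$$
In that case $F(S)$ is closed and convex [19].

An *evaluation* at $y$ returns one element of $Ay$. A *separation oracle* for a convex set $U$, called at $x$, either confirms that $x\in U$ or returns $g\ne0$ with $\langle g,p-x\rangle\le0$ for all $p\in U$.

Polynomial time is meant in the oracle Turing model of [7]. In statements about time, oracles give exact rational answers to rational queries, of length polynomial in the length of the query.

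**Lemma 1.** *Let $C\subset\mathbb B_1$ and let $z$ be an $\varepsilon$-solution.*

*(i) If $A$ is single-valued, bounded by $M$ and has modulus of continuity $\omega$, then $\langle Az,p-z\rangle\ge-2M\varepsilon-2\omega(\varepsilon)$ for all $p\in C$.*

*(ii) Let $f:C\times\mathbb R^n\to\mathbb R$ be $M$-Lipschitz in each variable and convex in the second, with $f(x,x)=0$. Let $Ax=\partial f(x,\cdot)(x)$. Then $f(z,p)\ge-2M\varepsilon$ for all $p\in C$. Moreover, $A$ is quasimonotone if $f(x,y)>0$ implies $f(y,x)\le0$ on $C$.*

*Proof.* Given $p$, take $y=y_i$ and $a=a_i$ from (5). For (i), write
$$\langle Az,p-z\rangle=\langle a,p-y\rangle+\langle a,y-z\rangle+\langle Az-a,p-z\rangle .$$
For (ii), use $f(z,p)\ge f(y,p)-M\varepsilon\ge\langle a,p-y\rangle-M\varepsilon$. The last assertion follows from the subgradient inequality at $x$ and at $y$. ◄

By (ii), our results also cover nonsmooth quasimonotone equilibrium problems.

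**Lemma 2** ([7, 8, 18])**.** *Let $0<\rho\le1/2$. There is a deterministic procedure that successively proposes points $x_i$, receives arbitrary vectors $g_i\ne0$, and stops when*
$$\{x\in\mathbb B_2:\langle g_i,x-x_i\rangle\le0\text{ for all }i\}$$
*contains no ball of radius $\rho$. It has two implementations.*

*(a) If $x_i$ is the center of gravity of the current set, it takes $O(n\log(1/\rho))$ steps.*

*(b) The central-cut ellipsoid method [7, Theorem 3.2.1] runs in polynomial time. Its number of steps and the lengths of the $x_i$ are bounded by a polynomial in $n$ and $\log(1/\rho)$ alone.*

Step counts below refer to (a), and statements about time refer to (b).

**Lemma 3.** *Let $U\subset\mathbb B_1$ be a convex set with a separation oracle, containing a ball of radius $\rho$, and let $0<\gamma<1$. Suppose a rule answers each $p\in U$ with a vector $g(p)$ such that $0<\|g(p)\|\le1$. In $O(n\log(4/(\gamma\rho)))$ steps one obtains points $p_i\in U$ with*
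$$\max_i\langle g(p_i),p-p_i\rangle\ge-\gamma/2\quad\text{for all }p\in U.\tag{7}$$

*Proof.* Run Lemma 2 with radius $\gamma\rho/4$. Answer by the separation oracle when it returns a vector, and by the rule otherwise. Suppose (7) fails at $p$, and let $\mathbb B(c,\rho)\subset U$. The ball $(1-\gamma/4)p+(\gamma/4)\mathbb B(c,\rho)$ lies in $U$ and within $\gamma/2$ of $p$. It therefore satisfies every cut, a contradiction. ◄

A *sample* is a point $y\in C$ together with a vector $g_y$, where $1/2\le\|g_y\|\le1$. Unless stated otherwise, $g_y$ is a nonzero evaluation at $y$ multiplied by a power of $2$. For a finite family $I$ of samples, put
$$\ell_y(x)=\langle g_y,x-y\rangle,\qquad \varphi_I(x)=\max_{y\in I}\ell_y(x).$$
Quasimonotonicity gives
$$\ell_y(q)>0\ \Longrightarrow\ \ell_q(y)\le0\tag{8}$$
for any samples $y,q$.

We call $I$ *$\gamma$-tight on $U$* if $\varphi_I\ge-\gamma$ on $U$. A *Minty point of $I$* is a point $x\in\operatorname{conv}I$ with $\varphi_I(x)\le0$. If there is none, $I$ is *blocked*. One linear program finds a Minty point or shows that $I$ is blocked.

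We use Lemma 3 in three ways.

- $\mathrm{Cover}(U,\gamma)$ takes a rule that supplies, for each proposed $p\in U$, a sample $q$ with $\ell_q(p)\ge-\gamma/2$. It answers with $g_q$. By (7), the supplied samples are $\gamma$-tight on $U$.
- $\mathrm{Sample}(U,\gamma)$, for $U\subset C$, is $\mathrm{Cover}(U,\gamma)$ with the rule $q=p$. Its output lies in $U$ and is $\gamma$-tight on $U$.
- $\mathrm{Test}(I,\gamma)$ runs $\mathrm{Cover}(C,\gamma)$, supplying a member of $I$ that attains $\varphi_I(p)$. It *fails* if it meets $p\in C$ with $\varphi_I(p)<-\gamma/2$. Otherwise it *succeeds*, and $I$ is $\gamma$-tight on $C$. It makes no evaluations.

## 3. Main Results

**Assumption 1.**

*(C1) $C$ is closed and convex, has a separation oracle, and satisfies $\mathbb B_r\subset C\subset\mathbb B_1$ for a known $r>0$.*

*(C2) $A:C\rightrightarrows\mathbb R^n$ is quasimonotone and has nonempty values.*

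Any convex body with known inscribed and circumscribed balls satisfies (C1) after a translation and a dilation.

**Algorithm 1.**

**Initialization:** Given $\varepsilon\in(0,1)$, let $\delta$ be the largest power of $2$ not exceeding $\min\{\varepsilon/2,r,2^{-10}\}$. Put
$$t=\delta/8,\qquad\sigma=\delta^3,\qquad s=\delta^5,\qquad\gamma=\delta^{17}.$$
If an evaluation ever gives $0\in Ay$, return $y$. If a family for which a Minty point is requested is blocked, go to Step 4 with that family.

**Step 1.** For a radius $\rho\in[\delta,1]$, let $I_\rho=\mathrm{Sample}(C\cap\mathbb B_\rho,\gamma)$. Call $\rho$ *good* if $\mathrm{Test}(I_\rho,\delta^8)$ succeeds. The radius $1$ is always good. If $\delta$ is good, return $0$.

Otherwise bisect $[\delta,1]$, keeping a lower endpoint $R^-$ that is not good and an upper endpoint $R^+$ that is good, until $R^+-R^-\le\sigma$. Put
$$I=I_{R^-},\qquad J=I_{R^+},\qquad R=R^++\sigma.$$

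**Step 2.** Find a Minty point $z$ of $I$, and put
$$U=C\cap\mathbb B_R\cap\mathbb B(z,\delta),\qquad I'=\mathrm{Sample}(U,\gamma).$$
If $\mathrm{Test}(I',\delta)$ succeeds, return $z$. Otherwise find a Minty point $w$ of $I\cup I'$.

**Step 3.** Run $\mathrm{Cover}(C,\delta)$ with the following rule, and return $z$. Given $p$, choose $y\in J$ maximizing $\ell_y\big((1-s)w+s(1-t)p\big)$, and put
$$p'=(1-t)p+t\delta g_y,\qquad q=(1-t)\big((1-s)w+sp'\big)+ty.\tag{9}$$
Evaluate at $q$, find a Minty point of $I'\cup\{q\}$, and supply $q$.

**Step 4.** Apply Lemma 4 below to the blocked family, obtaining $\bar z$ and $\eta>0$. Put $\theta=\min\{\delta,\eta\}/4$. Run $\mathrm{Cover}(C,\delta)$ with the rule that evaluates at $q=\bar z+\theta(p-\bar z)$ and supplies $q$. Return $\bar z$.

The bisection does not require goodness to be monotone in the radius.

We first justify Step 4. The existence of $\bar z$ follows from the KKM theorem, as in [4]. To compute it we use a minimal-family argument in the spirit of Klee [11].

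**Lemma 4.** *From a blocked family one can compute, in polynomial time, a subfamily $I_0$, a point $\bar z\in\operatorname{conv}I_0$ and a number $\eta>0$ with $\ell_y(\bar z)=\eta$ for all $y\in I_0$.*

*Proof.* Delete one sample at a time, as long as some deletion leaves a blocked family. For $N$ samples this takes at most $N^2$ linear programs. Call the result $I_0=\{y_1,\dots,y_m\}$. Then $m\ge2$, because a single sample is its own Minty point.

For each $i$, compute a Minty point $x_i$ of $I_0\setminus\{y_i\}$. The matrix $E_{ki}=\ell_{y_k}(x_i)$ has nonpositive off-diagonal entries. Since $I_0$ is blocked,
$$\lambda\ge0,\quad E\lambda\le0\quad\Longrightarrow\quad\lambda=0,\tag{10}$$
for otherwise $\sum\lambda_ix_i/\sum\lambda_i$ would be a Minty point of $I_0$.

Suppose $E\lambda\ge0$, and split $\lambda=\lambda^+-\lambda^-$ into positive and negative parts. If $\lambda_k\ge0$, the signs of the off-diagonal entries give $(E\lambda^-)_k\le0$. If $\lambda_k<0$, they give $(E\lambda^-)_k\le(E\lambda^+)_k\le0$. Hence $\lambda^-=0$ by (10).

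Thus $E\lambda\ge0$ implies $\lambda\ge0$. In particular $E$ is invertible, and $\lambda=E^{-1}(1,\dots,1)^T$ is nonnegative and nonzero. Take $\eta=1/\sum\lambda_i$ and $\bar z=\eta\sum\lambda_ix_i$. Every linear program involves only the original samples, so all numbers have polynomial length. ◄

The next lemma shows that two failed tests determine $w$ to very high precision.

**Lemma 5.** *If Step 3 is reached, then $\|w-z\|\le\delta/4$, and*
$$x\in C\cap\mathbb B_R,\quad\varphi_{I'}(x)\le0\quad\Longrightarrow\quad\|x-w\|\le\delta^7.\tag{11}$$

*Proof.* Suppose all points of a convex set $P$ have norm at least $R-\kappa\ge0$. For $x,x'\in P\cap\mathbb B_R$, the parallelogram law and $R\le9/8$ give
$$\|x-x'\|^2\le4R^2-4(R-\kappa)^2\le9\kappa.\tag{12}$$

Since $R^-$ is not good, some $p\in C$ has $\varphi_I(p)<-\delta^8/2$. Let $x\in C$ satisfy $\varphi_I(x)\le0$. By convexity, $\varphi_I<-\gamma$ at the point $x+4\delta^9(p-x)$ of $C$. As $I$ is $\gamma$-tight on $C\cap\mathbb B_{R^-}$, this point lies outside $\mathbb B_{R^-}$. Therefore
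$$\|x\|\ge R^--8\delta^9\ge R-3\sigma.$$
Both $z$ and $w$ belong to $C\cap\mathbb B_R\cap\{\varphi_I\le0\}$. So (12) yields $\|w-z\|\le\sqrt{27}\,\delta^{3/2}\le\delta/4$.

The test in Step 2 also failed, so some $p\in C$ has $\varphi_{I'}(p)<-\delta/2$. Let $x\in C$ satisfy $\varphi_{I'}(x)\le0$, and put
$$x_1=w+t(x-w),\qquad x_2=x_1+4\delta^{16}(p-x_1).$$
Then $x_2\in C\cap\mathbb B(z,\delta)$ and $\varphi_{I'}(x_2)<-\gamma$. Since $I'$ is $\gamma$-tight on $U$, we have $x_2\notin\mathbb B_R$. Hence
$$R<(1-t)R+t\|x\|+8\delta^{16},$$
that is, $\|x\|>R-64\delta^{15}$. By (12), the set $C\cap\mathbb B_R\cap\{\varphi_{I'}\le0\}$ has diameter at most $24\delta^{15/2}\le\delta^7$. It contains $w$, which proves (11). ◄

We can now transfer the scattered certificate $J$ to a neighbourhood of $z$.

**Lemma 6.** *The point $q$ in (9) lies in $C\cap\mathbb B_R\cap\mathbb B(z,\delta)$. If $I'\cup\{q\}$ is not blocked, then $\ell_q(p)\ge-\delta/2$.*

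*Proof.* Since $\delta g_y\in\mathbb B_r\subset C$, both $p'$ and $q$ lie in $C$. From $\|w\|\le R$ and $\|y\|\le R-\sigma$ we get $\|q\|\le R+s-t\sigma\le R$. Also $\|q-w\|\le2(s+t)\le\delta/2$, so $\|q-z\|\le\delta$ by Lemma 5.

The point $v=(1-s)w+s(1-t)p$ lies in $C$, because $0\in C$. As $J$ is $\delta^8$-tight on $C$, the choice of $y$ gives $\ell_y(v)\ge-\delta^8$. Since $\ell_y(y)=0$,
$$\ell_y(q)=(1-t)\big(\ell_y(v)+st\delta\|g_y\|^2\big)\ge(1-t)\big(\delta^7/32-\delta^8\big)>0.$$
Thus $\ell_q(y)\le0$ by (8).

Let $x$ be a Minty point of $I'\cup\{q\}$. It lies in $C\cap\mathbb B_R$, so (11) gives $\ell_q(w)\le\ell_q(x)+\delta^7\le\delta^7$. Applying the affine function $\ell_q$ to (9), we obtain
$$0=\ell_q(q)\le(1-t)\big(\delta^7+s\,\ell_q(p')\big).$$
Hence $\ell_q(p')\ge-\delta^2$. Finally $\|p-p'\|\le2t=\delta/4$, so $\ell_q(p)\ge-\delta/2$. ◄

**Theorem 1.** *Let Assumption 1 hold. Algorithm 1 returns an $\varepsilon$-solution, together with the data in Definition 1.*

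*(a) With centers of gravity, it makes $O\big(n\log^2(2/(r\varepsilon))\big)$ evaluations and separation calls.*

*(b) With the ellipsoid method, it runs in time polynomial in $n$ and $\log(2/(r\varepsilon))$.*

*Proof.* A point with $0\in Ay$ satisfies Definition 1. Otherwise it suffices to exhibit a family that is $\delta$-tight on $C$ and lies within $\delta$ of the output. Indeed, $\|g_y\|\ge1/2$ and $2\delta\le\varepsilon$ then give (5).

At the exits in Steps 1 and 2, the families $I_\delta$ and $I'$ have these properties. If Step 3 is completed, its samples have them by Lemma 6.

In Step 4 we have $\|q-\bar z\|\le2\theta$, which is less than both $\delta$ and $\eta$. So $\ell_y(q)>0$ for all $y\in I_0$. By (8), $\ell_q(y)\le0$ for all $y\in I_0$, and hence $\ell_q(\bar z)\le0$. From $0=(1-\theta)\ell_q(\bar z)+\theta\ell_q(p)$ we get $\ell_q(p)\ge0$. The rule is therefore admissible, and its samples have the required properties.

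Every set to which Lemma 3 is applied contains a ball of radius $\delta^2/2$. For $U$, take $(1-\delta/2)z+(\delta/2)\mathbb B_\delta$. Every accuracy used is at least $\delta^{17}$. Thus each application takes $O(n\log(1/\delta))$ steps. There are $O(\log(1/\delta))$ applications in Step 1 and at most four afterwards. This proves (a).

For (b), it remains to bound the lengths of the numbers. The points evaluated in Steps 1 and 2 are proposed by Lemma 2(b), so those samples have polynomial length. The same then holds for $z$ and $w$, and for each sample (9), which is formed from these data and one proposed point. Lemma 4 is used at most once, and each point in Step 4 is formed from its output and one proposed point. Hence the lengths do not compound along the iterations. ◄

**Remark 1.** The proof uses (8) only for pairs of evaluated samples. On an arbitrary operator, the algorithm therefore finds in polynomial time either an $\varepsilon$-solution or two evaluations that violate quasimonotonicity.

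For Lipschitz operators one logarithm can be removed. As with the extragradient cuts of [1], the direction (4) separates $u$ from the Minty solutions by a definite margin. We combine this with a step size rule of the kind used in [15] and with Lemma 4.

**Algorithm 2.**

**Initialization:** Put $\tau=1$, $X=\mathbb B_2$ and $I=\emptyset$.

**Step 1.** Let $u$ be the center of gravity of $X$, and compute $w,d$ by (4). If $\|d\|\le\tau\varepsilon$, return $w$.

**Step 2.** If $2\tau\|Au-Aw\|>\|u-w\|$, put $\tau=\|u-w\|/(4\|Au-Aw\|)$ and go to Step 1.

**Step 3.** Add $w$ to $I$ with $g_w=d/\|d\|$, and replace $X$ by $\{x\in X:\langle d,x-u\rangle\le0\}$. If $I$ is blocked, return the point $\bar z$ of Lemma 4. Otherwise go to Step 1.

**Theorem 2.** *Let $C\subset\mathbb B_1$ be nonempty, closed and convex. Let $A:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, and quasimonotone on $C$. For $0<\varepsilon\le1/2$, Algorithm 2 stops after $O\big(n\log((1+L)/\varepsilon)\big)$ evaluations and projections at a point $z\in C$ with*
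$$\operatorname{dist}\big(0,Az+N_C(z)\big)\le\varepsilon.\tag{13}$$
*If it stops in Step 3, then $z\in VI(C,A)$.*

*Proof.* By (4), $d/\tau\in Aw+N_C(w)$. This justifies the exit in Step 1.

Suppose the algorithm stops in Step 3. Let $p\in C$ and $x=\bar z+\theta(p-\bar z)$ with $\theta>0$ small. For each $w\in I_0$ we have $\ell_w(x)>0$. The normal cone term contributes nonpositively, so $\langle Aw,x-w\rangle>0$ and hence $\langle Ax,x-w\rangle\ge0$. Averaging over $I_0$ gives $\langle Ax,p-\bar z\rangle\ge0$. Letting $\theta\to0$ shows that $\bar z\in VI(C,A)$.

Each change in Step 2 at least halves $\tau$ and leaves $\tau\ge1/(4L)$. So there are $O(\log(2+L))$ changes, and always $\tau\ge1/(4+4L)$. In Step 3 we have $\|d-(u-w)\|\le\|u-w\|/2$, whence
$$\frac{\langle d,u-w\rangle}{\|d\|}\ge\frac{\|u-w\|}{3}\ge\frac{2\|d\|}{9}.\tag{14}$$
Therefore $\ell_w(u)\ge\rho:=\varepsilon/(18+18L)$. As long as $I$ has a Minty point $x$, it follows that $\mathbb B(x,\rho)\subset X$. By Lemma 2(a), this can last for only $O(n\log(1/\rho))$ cuts. ◄

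We turn to lower bounds. They start from the nested boxes of Nemirovski and Yudin [18]. Fix $\varepsilon\le(16n)^{-8}$ and put
$$k=\lfloor\tfrac18\log_2(1/\varepsilon)\rfloor,\qquad\mu=4^{-k}/(16n^2).$$
Then $\varepsilon\le\mu^2/100$.

A *random chain* in $\mathbb R^d$, where $d\le n$, consists of half-open boxes $Q_0\supset\dots\supset Q_{dk}$ with $Q_0=[0,\frac1{2n})^d$. Each box is one half of its predecessor, chosen by a fair coin, and the coordinates are halved cyclically. All sides have length at least $2^{-k}/(2n)$.

To *probe* a point is to reveal the coins in order, until a box excludes the point or the chain ends. Each newly revealed coin excludes the point with probability $1/2$. So $N$ adaptive probes reveal at most $2N$ coins on average, and
$$\Pr(N\text{ probes reveal the whole chain})\le2N/(dk).\tag{15}$$

Fix a block length $\lambda\ge1$, and put $T=\lfloor dk/\lambda\rfloor$ and $D_j=Q_{j\lambda}$ for $0\le j\le T$. Let $K_j$ be the closed box obtained by moving every face of $D_j$ inward by $(j+1)\mu$. It is nonempty by the choice of $\mu$. Put $W_j=\{b:\operatorname{dist}(b,K_j)<\mu/2\}$.

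**Lemma 7.** *There is a quasimonotone $(2/\mu)$-Lipschitz map $h:\mathbb R^d\to\mathbb R^d$ with the following properties.*

*(i) $b-h(b)\in Q_0$, and $\langle h(b),b-b^*\rangle\ge0$ for all $b^*\in K_T$.*

*(ii) If $b\notin W_j$, then $\|h(b)\|\ge\mu/2$, and $h(b)$ is determined by $D_0,\dots,D_j$.*

*(iii) If $b\notin D_T$ and $\|b'-b\|\le\varepsilon$, then $\langle h(b'),b-h(b)-b'\rangle<-\varepsilon\|h(b')\|$.*

*Proof.* Define $K_\xi$ for real $\xi\in[0,T]$ by interpolating the faces linearly. Then
$$K_{\xi'}+\mathbb B_{(\xi'-\xi)\mu}\subset K_\xi\qquad(\xi\le\xi').\tag{16}$$
Let $\xi(b)$ be the supremum of those $\xi$ with $\operatorname{dist}(b,K_\xi)<\mu/2$, or $0$ if there are none. Put
$$h(b)=b-P_{K_{\xi(b)}}b.$$
By continuity, $\|h(b)\|\ge\mu/2$ whenever $\xi(b)<T$. Properties (i) and (ii) follow.

By (16), the function $\xi(\cdot)$ is $(1/\mu)$-Lipschitz. Projection onto a box acts coordinatewise, so $b-P_{K_\xi}b$ is $1$-Lipschitz in $b$ and in $\xi$. This gives the Lipschitz bound.

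Given two points, name them so that either $\xi(b)<\xi(b')$, or $\xi(b)=\xi(b')$ and $\|h(b')\|\le\|h(b)\|$. In both cases $\operatorname{dist}(b',K_{\xi(b)})\le\operatorname{dist}(b,K_{\xi(b)})$. The vector $h(b)$ is the gradient at $b$ of the convex function $\frac12\operatorname{dist}^2(\cdot,K_{\xi(b)})$. Hence $\langle h(b),b'-b\rangle\le0$, which proves quasimonotonicity.

In (iii) we have $b'\notin W_T$. The inner product divided by $\|h(b')\|$ is at most
$$-\|h(b')\|+\|h(b')-h(b)\|+\varepsilon\le-\mu/2+3\varepsilon/\mu<-\varepsilon.\qquad◄$$

In the next two theorems, a lower bound applies to every randomized method that succeeds with probability at least $1/2$ on each instance. It holds for $C=\mathbb B_1$, $\varepsilon\le(16n)^{-8}$ and $n$ larger than an absolute constant.

**Theorem 3.** *For quasimonotone $1$-Lipschitz operators, $\Omega(n\log(1/\varepsilon))$ evaluations are necessary to find an $\varepsilon$-solution. The same holds for finding a point that satisfies (13).*

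*Proof.* Take $d=n$, $\lambda=1$ and $A=(\mu/2)h$. Let $z\in C\setminus D_T$, and put $p=z-h(z)\in C$. By Lemma 7(iii), condition (5) fails at $p$, so $z$ is not an $\varepsilon$-solution. For $v\in N_C(z)$ we have $\langle v,h(z)\rangle\ge0$, so $\|Az+v\|\ge\mu^2/4>\varepsilon$.

A successful output therefore lies in $D_T$. By Lemma 7(ii), each evaluation can be answered with one probe. Probe the output as well. By (15), a method with $N$ evaluations succeeds with probability at most $2(N+1)/(nk)$. ◄

Lemma 6 reuses one certificate at a different place. Under the Minty hypothesis alone, local certificates at different places can be unrelated, and this costs a factor of about $n$.

**Theorem 4.** *Let (C1) hold, and replace quasimonotonicity in (C2) by the existence of a Minty solution.*

*(a) An $\varepsilon$-solution can be found with $O\big(n^2\log^2(2/(r\varepsilon))\big)$ evaluations, and also in polynomial time.*

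*(b) With $\Lambda=\log(1/\varepsilon)$, at least $\Omega\big(n^2\Lambda^2/\log(n\Lambda)\big)$ evaluations are necessary, even for single-valued operators.*

*Proof.* (a) We nest two cutting plane methods; compare the inner search in [5]. Take $\delta$ as in Algorithm 1, and stop if an evaluation gives $0$. Apply Lemma 3 to $C$ with $\gamma=\delta^2/4$ and the following rule.

At $x$, attempt $\mathrm{Cover}(C,\delta)$ with $q=x+(\delta/2)(p-x)$. If every sample satisfies $\ell_q(p)\ge-\delta/2$, then $x$ is an $\varepsilon$-solution. Otherwise some sample has $\ell_q(p)<-\delta/2$, and so $\ell_q(x)>\delta^2/4$. In that case answer with $g_q$.

For a Minty solution $x^*$, each such answer satisfies $\langle g_q,x^*-x\rangle=\ell_q(x^*)-\ell_q(x)<-\delta^2/4$. By (7), some attempt must succeed.

(b) *Construction.* Put $d=\lfloor n/2\rfloor$, $d'=n-1-d$, $m=d'k$ and $\lambda=\lceil\log_2m\rceil$. Write $x=(\alpha,a,b)\in\mathbb R\times\mathbb R^{d'}\times\mathbb R^d$, and take $h$ from Lemma 7. For each $j<T$, take an independent random chain $Q^j_0\supset\dots\supset Q^j_m$ in $\mathbb R^{d'}$, and let $c_j$ be the center of $Q^j_m$.

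The sets $Z_j=W_j\setminus D_{j+1}$ are at mutual distance at least $\mu/2$. For $b\in Z_j$ we define two kinds of *special values*.

- If $\alpha\le0$, put $Ax=(-1,0,0)$.
- If $\alpha>0$ and $a/\alpha\notin Q^j_m$, take the first box of chain $j$ that excludes $a/\alpha$. Among its face inequalities $\langle e,\cdot\rangle\le\beta$, where $e$ is a signed coordinate vector, take the first with $\langle e,a/\alpha\rangle\ge\beta$. Put $Ax=(-\beta,e,0)$.

At all other points put $Ax=(0,0,h(b))$. Special values satisfy
$$\|Ax\|\le2,\qquad\langle Ax,x\rangle\ge0,\qquad\langle Ax,(1,c_j,0)\rangle\le-4\mu.\tag{17}$$
Together with Lemma 7(i), this shows that $(0,0,b^*)$ is a Minty solution for every $b^*\in K_T$.

Let $z=(\alpha,a,b)$ with $b\notin D_T$. The ball $\mathbb B(b,\varepsilon)$ meets at most one set $Z_j$; if it meets none, take $j=0$. By (17) and Lemma 7(iii), condition (5) fails at $p=(1/4,c_j/4,b-h(b))\in C$. So every $\varepsilon$-solution has $b\in D_T$.

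*Counting evaluations.* Regard the output as a last query, and divide the run into phases $j=0,\dots,T-1$. At the start of phase $j$, reveal $D_0,\dots,D_j$ and all chains of index less than $j$. The phase ends at the first query for which either

- $b\in D_{j+1}$, or
- $b\in W_j$, $\alpha>0$ and $a/\alpha\in Q^j_m$.

That query is passed, unanswered, to the next phase. The history before phase $j$ depends only on the revealed data and the method's own randomness.

Within phase $j$, an answered query with $b\notin W_j$ is determined by the revealed data. One with $b\in W_j$ receives a special value, which needs at most one probe of chain $j$.

Put $M=\lfloor m/32\rfloor$. Simulate the first $M$ queries of the phase by these two rules, omitting the check $b\in D_{j+1}$ and stopping if chain $j$ is exhausted. Given the revealed data, the simulation is independent of $D_{j+1}$, which is uniform among $2^\lambda$ disjoint boxes. Unless it has stopped, the simulation agrees with the true run until the phase ends. By (15), the phase ends with fewer than $M$ answered queries with probability at most
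$$M2^{-\lambda}+2M/m\le1/8.$$
By Markov's inequality, with probability at least $3/4$ this happens in fewer than $T/2$ phases. A successful run ends all $T$ phases. Hence some run makes at least $MT/2=\Omega(n^2k^2/\log(nk))$ evaluations. ◄

We now return to the BSVIP (3). Its feasible set $\Gamma$ is given implicitly and usually has empty interior.

**Assumption 2.**

*(D1) $C\subset\mathbb B_1$ is a polytope given by rational inequalities, and $B$ is a rational matrix. The mapping $S$ is $\nu$-demimetric, and $A:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz for a known integer $L\ge1$.*

*(D2) $\Gamma\ne\emptyset$, and every point of $\Gamma$ satisfies (2).*

*(D3) Put $\operatorname{res}(x)=\|x-P_C(x-\frac1{2L}Ax)\|+\|Bx-SBx\|$. Positive integers $\kappa,m$ are known such that $\|B\|\le\kappa$, $1/(1-\nu)\le\kappa$, and*
$$\operatorname{dist}(x,\Gamma)\le\kappa\operatorname{res}(x)^{1/m}\quad\text{whenever }\operatorname{res}(x)\le1/\kappa.$$

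*(D4) $G:\mathbb R^n\rightrightarrows\mathbb R^n$ is quasimonotone and has nonempty values.*

The second part of (D2) holds if $A$ is pseudomonotone. It also holds if $A$ is quasimonotone, $C$ has interior points and $A$ does not vanish on $\Gamma$. Indeed, $\langle Az,y-z\rangle>0$ then holds for $z\in\Gamma$ and interior points $y$.

**Theorem 5.** *Let Assumption 2 hold, and let $\varepsilon\in(0,1)$. In time polynomial in $m$, $\log(2\kappa L/\varepsilon)$ and the encoding lengths of $C$ and $B$, one can compute a point $z$ with $\operatorname{dist}(z,\Gamma)\le\varepsilon$, points $y_i\in\mathbb B(z,\varepsilon)$ and vectors $a_i\in Gy_i$ such that (5) holds with $\Gamma$ in place of $C$.*

*Proof.* We may take $\varepsilon$ to be a power of $2$. Minty solutions of a continuous operator solve (1). So by (D2), $\Gamma$ is the intersection of $B^{-1}F(S)$ with the set of Minty solutions. It is compact and convex.

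*Approximate projections.* Let $x\in\mathbb B_2$, $\bar x=P_\Gamma x$ and $0<\eta<1$. Put $\zeta=(\eta^2/(20\kappa))^m$ and $\rho=\zeta/(6\kappa^2)$, and run Lemma 2 with radius $\rho$.

If a proposed point $u$ has $\operatorname{res}(u)>\zeta$, one of the two terms of the residual exceeds $\zeta/2$. Answer accordingly with the vector $d$ of (4), for $\tau=1/(2L)$, or with $B^T(Bu-SBu)$. By (14) and (D2) in the first case, and by (6) in the second, the cut retains $\mathbb B(\bar x,\rho)$.

If $\operatorname{res}(u)\le\zeta$, record $u$ and answer with $u-x$, stopping if $u=x$. Recorded points lie within $\eta^2/20$ of $\Gamma$. Unless we stopped, some cut of this second kind removes a point of $\mathbb B(\bar x,\rho)$. In either case, the recorded point $u$ nearest to $x$ satisfies $\|u-x\|\le\|\bar x-x\|+\rho$. Therefore
$$\|u-\bar x\|^2=\|u-x\|^2-\|\bar x-x\|^2+2\langle x-\bar x,u-\bar x\rangle\le7\rho+6\operatorname{dist}(u,\Gamma)\le\eta^2.$$
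Denote this point by $\pi(x)$.

*A consistent separation oracle.* Put $r=\varepsilon/4$ and $c=\pi(0)$. Apply Theorem 1(b) to $G$ with accuracy $\varepsilon$, after rescaling, for a body lying between $\mathbb B(c,r/2)$ and $\mathbb B(c,4)$. Let $N$ bound its number of separation calls. This bound depends only on $n$ and $\varepsilon$. Put $\Delta=r/(N+1)$ and $\eta=r\Delta/8$. Answer the $j$-th call, at $x$, by the first applicable rule.

1. If $\|x\|>2$, return $x$.
2. If $x$ violates an earlier cut, return the vector of that cut.
3. If $\|x-\pi(x)\|\le r+j\Delta$, confirm $x$.
4. Otherwise return $g=x-\pi(x)$.

In the last case, for $p\in\Gamma$ we have $\langle g,p-x\rangle\le2\eta+\eta\|g\|-\|g\|^2$. Since $2\eta/r+2\eta<\Delta$, this cut retains every point within $r+(j-1)\Delta+\eta$ of $\Gamma$. It thus retains all points confirmed earlier. By rule 2 it also retains those confirmed later.

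Up to call $N+1$, all answers are therefore valid for the convex hull $K$ of $\Gamma+\mathbb B_r$ and the confirmed points. We have
$$\mathbb B(c,r/2)\subset K\subset\Gamma+\mathbb B_{3r}\subset\mathbb B_2\subset\mathbb B(c,4).$$
So the algorithm stops within $N$ calls and returns an $\varepsilon$-solution for $G$ on $K\supset\Gamma$. ◄

**Remark 2.** Suppose, as in [15], that $G$ is Lipschitz and $\beta$-strongly monotone, and let $M$ bound $\|G\|$ on $\mathbb B_3$. Let $z^*$ solve (3). Taking $p=z^*$ in (5) and using $\operatorname{dist}(y_i,\Gamma)\le2\varepsilon$ gives $\beta\|y_i-z^*\|^2\le3M\varepsilon$. Hence $\|z-z^*\|\le\varepsilon+\sqrt{3M\varepsilon/\beta}$.

In contrast with Theorem 1, quasimonotonicity cannot replace the Minty condition in (D2).

**Proposition 1.** *There are instances with $A$ quasimonotone and $\Gamma$ a singleton that satisfy (D1) and (D3) with $L=m=1$ and $\kappa=5n$, and have the following property. Any method that finds a point at distance less than $1/(2n)$ from $\Gamma$ with probability at least $1/2$ needs at least $2^{n-2}-1$ evaluations on one of them.*

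*Proof.* Let $C=[-1/n,1/n]^n$, let $B$ be the identity, and let $S$ be the projection onto $\{x_1=0\}$. For $p\in\{0\}\times\{\pm\frac1{2n}\}^{n-1}$, put
$$Ax=\min\{\|x-p\|,1/(2n)\}\,e_1.$$
This operator is $1$-Lipschitz and quasimonotone. The set $VI(C,A)$ consists of $p$ and the face $x_1=-1/n$, so $\Gamma=\{p\}$.

If $\operatorname{res}(x)\le1/(5n)$, then $|x_1|\le1/(5n)$, and the projection in (D3) does not alter the first coordinate. Thus $\|Ax\|\le2\operatorname{res}(x)<1/(2n)$, which gives $\|x-p\|\le2\operatorname{res}(x)$.

The $2^{n-1}$ open balls of radius $1/(2n)$ about the possible points $p$ are disjoint. Every evaluation outside the correct ball returns $e_1/(2n)$. For uniformly random $p$, a method with $N$ evaluations therefore succeeds with probability at most $(N+1)/2^{n-1}$. ◄

## 4. Numerical Example

We illustrate Lemma 4 by an exact computation. Let $C=\operatorname{conv}\{e_1,e_2,e_3\}\subset\mathbb R^3$, and suppose three evaluations give
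$$Ae_1=a_1=(0,-1,1),\qquad Ae_2=a_2=(2,0,-1),\qquad Ae_3=a_3=(-1,3,0).$$
One Lipschitz operator with these values is
$$Ax=\sum_{i=1}^3\max\{0,1-8\|x-e_i\|\}\,a_i.$$
It is quasimonotone. Within one ball $\mathbb B(e_i,1/8)$, its values are nonnegative multiples of one vector. For $x\in\mathbb B(e_i,1/8)$ and $y\in\mathbb B(e_{i+1},1/8)$, with indices modulo $3$, we have $\langle a_i,y-x\rangle\le-1+\sqrt{10}/4<0$.

Leaving out the normalization, which plays no role in Lemma 4, the affine functions are
$$\ell_1(x)=x_3-x_2,\qquad\ell_2(x)=2x_1-x_3,\qquad\ell_3(x)=3x_2-x_1.$$
If all three were nonpositive at $x\in C$, then $x_3\le x_2\le x_1/3\le x_3/6$, which forces $x=0$. So the family is blocked, and the problem has no Minty solution.

Deleting the first, second or third sample leaves the Minty point $e_3$, $e_1$ or $e_2$, respectively. Hence
$$E=\begin{pmatrix}1&0&-1\\-1&2&0\\0&-1&3\end{pmatrix},\qquad\lambda=\tfrac15(9,7,4)^T,\qquad\eta=\tfrac14,\qquad\bar z=\tfrac1{20}(7,4,9).$$
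By the proof of Theorem 2, $\bar z$ solves (1) exactly for every continuous quasimonotone operator on $C$ with these three values. No evaluation near $\bar z$ is needed.
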